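\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ave}{\mathrm{ave}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Inference for treatment regimes in analytic latent-state models that need not be identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latent-state models allow indefinite-horizon treatment regimes to be evaluated from short, irregular patient trajectories. Available confidence intervals rest on identifiable parameters and a nonsingular Fisher information, and both can fail when a latent state is redundant. We remove these requirements for correctly specified models that are analytic in a finite-dimensional parameter and satisfy an exponential moment bound. Utilities must be observable, and treatment must be unconfounded with overlap over enough visits. A finite number of visits is always enough, even if the latent state is continuous. With $K$ latent states and densities analytic in the covariates, $2K$ visits are enough, and this number is sharp. For discounted utility we obtain a confidence band over all history-dependent regimes that is valid in finite samples and has width of order $n^{-1/2}$ uniformly in the parameter. At each fixed parameter value we also obtain a Gaussian approximation over all regimes, and a standard normal limit for a studentized, possibly randomized, estimator of the optimal value. No uniqueness or margin condition is imposed. With finitely many treatments, compact state spaces and a positive continuous transition density, the inference for the optimal value extends to average utility, with interval widths of order $n^{-1/2}$ uniformly in the discount factor.
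\end{abstract}

\section{Introduction}

In the care of a chronic illness, a treatment regime specifies what to prescribe at each clinic visit given everything recorded about the patient so far \citep{murphy2003}. Its value is the mean long-run utility of patients who follow it. Care has no fixed end, whereas a study sees each patient only a few times, so the value has to be extrapolated through a model. When the recorded state is Markov, inference is well developed for given regimes \citep{luckett2020,shi2022,liao2022}, for parametric classes of regimes \citep{ganesaraman2026}, and for the optimal value \citep{lu2026}.

For illnesses such as bipolar disorder, in which the recorded state is not Markov, \citet{xu2020} proposed a model driven by a latent chain with $K$ states. Their main result, Theorem 5.2, gives a Gaussian limit and a studentized version of it for the estimated discounted values of a finite set of regimes. They also give a conservative interval for the optimal value in a parametric class with a unique maximizer. Their target is the value under a linear working model, and the propensities are taken as known. The latent model must be identifiable up to labels and have a nonsingular Fisher information. These last two conditions can fail if $K$ is chosen too large or if two states produce the same symptoms. The concern is a practical one: their fitted model had trouble separating mania from hypomania.

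We show that both conditions can be dropped. The parameter may then be impossible to estimate, yet the true values of all regimes can be estimated simultaneously at rate $n^{-1/2}$. The price is a different estimator and a different regularity condition. The model, including the law of any visit times that the regime does not set, must be correctly specified and analytic in its parameter, with an exponential moment bound. Utilities must be functions of observables, and the study must have overlap for long enough. Stable versions of the Gaussian autoregressive model of \citet{xu2020} are covered. In this setting our contributions are as follows.
\begin{enumerate}
\item Overlap for finitely many visits is always enough. This includes continuous latent states, which \citet{xu2020} left for future work. For their model, $2K$ visits are enough.
\item Under discounting, there is a finite-sample confidence band over all regimes whose width is of order $n^{-1/2}$ uniformly in the parameter. A Gaussian approximation over all regimes holds at each parameter value. The propensities need not be known or estimated.
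\item The optimal discounted value has a Wald interval with exact limiting coverage at each parameter value, whether or not the optimal regime is unique.
\item With compact state spaces, finitely many treatments and a positive continuous transition density, the same holds for the optimal average utility over all regimes.
\end{enumerate}

The model is a partially observed Markov decision process. Under mixing and overlap alone, regimes in such processes cannot be evaluated at rate $n^{-1/2}$ \citep{hu2023}. The closest positive results use conditions under which observations reveal the latent state \citep{uehara2023,zhang2025}, together with rank conditions when the parameter itself is the target \citep{zhang2026}. We impose none of these. Singular likelihoods have been studied through analytic geometry by \citet{watanabe2009} and \citet{plummer2026}, and through local entropy by \citet{gassiat2014}. \citet{bennett2022} obtain normal limits for linear functionals of unidentified solutions to inverse problems. To our knowledge, these works do not yield inference over all regimes, or for the optimal value, at a singular parameter.

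Several of our tools are borrowed. The confidence set is the split likelihood ratio set of \citet{wasserman2020}, and the sequential weighting is due to \citet{luedtke2016}. Controlling a family of analytic functions by finitely many of its members is the method of Bautin ideals \citep{francoise1997}. Noetherian arguments for finite observation windows appear in \citet{sontag1979}. Our bias bound rests on a form of the semismoothness of tame functions \citep{bolte2009}.

Section 2 describes the model, and Section 3 defines the estimators. Section 4 states the results, and Section 5 discusses their limits. Proofs are in Appendices I--IV.

\section{Setup and preliminary results}

At visit $j$ a patient has a latent state $M^j\in\mathcal M$ and an observation $Y^j\in\mathcal Y$, after which a decision $A^j\in\mathcal A$ is made. Write $Z^j\triangleq(M^j,Y^j)$ and $H^j\triangleq(Y^1,A^1,\ldots,A^{j-1},Y^j)$. The spaces $\mathcal M$ and $\mathcal Y$ carry $\sigma$-finite measures $\upsilon$ and $\nu$, and $\mathcal A$ carries a probability measure $\alpha$. A regime $\pi$ is a sequence of conditional densities $\pi^j(a|h^j)$ with respect to $\alpha$. If $\mathcal A$ is finite and $\alpha$ is uniform, this includes every deterministic or randomized regime. The time between visits may be placed in $Y^j$, in which case it is modeled, or in $A^j$, in which case the regime sets it.

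The data are $n$ independent copies $O_1,\ldots,O_n$ of $O\triangleq H^J$, where $J$ is the number of visits. We assume the following for a parameter $\theta\in\Theta\subset\mathbb R^p$, whose true value is $\theta^*$.
\begin{itemize}
\item[(A1)] In the study and under every regime, $Z^j$ has conditional density $k_\theta(\cdot|Z^{j-1},A^{j-1})$ with respect to $\upsilon\times\nu$, given all earlier states and decisions. Here $(Z^0,A^0)$ is a dummy symbol.
\item[(A2)] In the study, given $J\ge j$, $H^j$ and $M^1,\ldots,M^j$, the patient continues and receives a decision according to a sub-probability density $\beta^j(\cdot|H^j)$ with respect to $\alpha$ that is free of $\theta$. Moreover, $\sup_\theta P_\theta(J\ge N)$ decays geometrically in $N$.
\item[(A3)] The utility $U^j$ is a known function of $H^{j+1}$, and $\sup_{\theta,\pi,j}\E^\pi_\theta(U^j)^2<\infty$.
\end{itemize}
The design $\{\beta^j\}$ is unknown. The tail condition on $J$ can always be met by truncating trajectories. For $\gamma\in[0,1)$ and an arbitrary class $\Pi$ of regimes, define
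\[
V_\theta(\pi)\triangleq\sum_{j\ge1}\gamma^{j-1}\E^\pi_\theta U^j,\qquad
V^\opt_\theta\triangleq\sup_{\pi\in\Pi}V_\theta(\pi),\qquad
V^\opt_{\ave,\theta}\triangleq\sup_{\pi}\liminf_{N\to\infty}\frac1N\sum_{j=1}^N\E^\pi_\theta U^j,
\]
where the last supremum is over all regimes.

Let $\Theta_r\subset\mathbb C^p$ be the set of points at distance less than $r$ from $\Theta$. We impose three regularity conditions.
\begin{itemize}
\item[(B1)] $\Theta$ is compact, semialgebraic, and the closure of its interior.
\item[(B2)] $k_\theta=k^\circ\exp(\ell_\theta)$, where $k^\circ\ge0$ is free of $\theta$. For some $r>0$, $\ell_\theta(z'|z,a)$ is holomorphic in $\theta\in\Theta_r$, is real on $\Theta$, and satisfies $|\nabla\ell_\theta(z'|z,a)|\le G(z,a,z')$ on $\Theta_r$.
\item[(B3)] With $G^j\triangleq G(Z^{j-1},A^{j-1},Z^j)$, there are $\lambda>0$ and $C_0\ge1$ such that $\E^\pi_\theta\exp(\lambda\sum_{j\le N}G^j)\le C_0^N$ for all $\theta\in\Theta$, all regimes $\pi$, and all $N$.
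\end{itemize}
These conditions say nothing about identifiability, and $\theta^*$ may lie on the boundary of $\Theta$.

\begin{remark}\label{rem:model}
In the model of \citet{xu2020}, take $Y^j=(\Delta^j,X^j)$, where $\Delta^j\in(0,1]$ is the time since the last visit and $\Delta^1$ is a dummy variable. The latent transition matrix is $\exp\{\Delta Q(a)\}$. In state $m$, $X^1\sim\mathcal N(\mu_m,\Sigma_m)$ and $X^j\sim\mathcal N(\Psi_mX^{j-1},\Sigma_m)$. Let the gaps have a known continuous density, or follow an exponential family with bounded continuous statistics. Let $\Theta$ satisfy (B1), with the transition rates, the initial probabilities and the eigenvalues of $\Sigma_m$ positive, and with $\|\Psi_m\|\le\psi<1$.

The function $[\exp(\Delta Q)]_{mm'}/\Delta^{1(m\ne m')}$ is entire, and it is positive on $[0,1]\times\Theta$. Hence (B2) holds with $G=C(1+|x|^2+|x'|^2)$. Under any regime, $|X^j|\le\psi|X^{j-1}|+C(1+|\epsilon^j|)$ for independent standard normal vectors $\epsilon^j$. Thus $\sum_{j\le N}|X^j|^2\le C\sum_{j\le N}(1+|\epsilon^j|^2)$, which gives (B3). States may share the same $(\mu_m,\Psi_m,\Sigma_m)$. The same argument covers linear Gaussian models with a continuous latent state, contracting dynamics and nondegenerate noise.
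\end{remark}

The part of the likelihood that depends on $\theta$ is
\[
q_\theta(h^N)\triangleq\int\prod_{j=1}^Nk_\theta(z^j|z^{j-1},a^{j-1})\,\upsilon(dm^1)\cdots\upsilon(dm^N).
\]
By (A2), the law $P_\theta$ of $O$ has density $q_\theta$ with respect to a measure $\mu$ that absorbs the design. Define the score $S_\theta\triangleq\nabla q_\theta/q_\theta$, the information $I_\theta\triangleq\E_\theta S_\theta S_\theta^\T$, and
\[
d(\theta,\theta')\triangleq\int|q_\theta-q_{\theta'}|\,d\mu,\qquad
\Theta^*\triangleq\{\theta\in\Theta:d(\theta,\theta^*)=0\}.
\]
The data cannot distinguish between points of $\Theta^*$. For a positive semidefinite matrix $I$, we write $I^+$ for its Moore--Penrose inverse and $I^{+/2}$ for the square root of $I^+$.

\section{Estimation of the value of a regime}

From the first $k\ge2$ patients we form two estimates. Let $\widehat\theta_k$ be any measurable maximizer over $\Theta$ of the likelihood of the first $\lfloor k/2\rfloor$ patients. Let $\widehat I_k$ be the average of $S_{\widehat\theta_k}S_{\widehat\theta_k}^\T$ over the other $\lceil k/2\rceil$. Neither involves the design.

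For $\eta\in(0,1)$, the split likelihood ratio set is
\[
\mathcal C_n\triangleq\Bigl\{\theta\in\Theta:\prod_{i>n/2}q_\theta(O_i)\ge\eta\prod_{i>n/2}q_{\widehat\theta_n}(O_i)\Bigr\}.
\]
The \emph{projection interval} for a function $f(\theta)$ is $[\inf_{\mathcal C_n}f,\ \sup_{\mathcal C_n}f]$.

For normal approximations we correct the plug-in estimator by one scoring step. For a smooth function $f$, put
\[
\widehat\varphi_k(f;o)\triangleq\nabla f(\widehat\theta_k)^\T\widehat I_k^+S_{\widehat\theta_k}(o),\qquad
\widehat c_k(f)\triangleq\widehat I_k^{+/2}\nabla f(\widehat\theta_k).
\]
Small eigenvalues of $\widehat I_k$ are not thresholded, and the number of latent states is not selected. We write $\pi$ in place of $f$ when $f(\theta)=V_\theta(\pi)$. With $m\triangleq\lceil n/\log n\rceil$, the estimated value of $\pi$ is
\[
\widehat V_n(\pi)\triangleq V_{\widehat\theta_m}(\pi)+\frac1{n-m}\sum_{i=m+1}^n\widehat\varphi_m(\pi;O_i).
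\]

For the optimal value we refit as patients accrue. Choose $\widehat\pi_k\in\Pi$ with $V_{\widehat\theta_k}(\widehat\pi_k)\ge V^\opt_{\widehat\theta_k}-1/k$, and let $f_k(\theta)\triangleq V_\theta(\widehat\pi_k)$. The choice can be made measurably because the value functions form a separable subset of $C(\Theta)$. Fix $\tau>0$, let $\zeta_k$ be independent standard normal variables drawn by the analyst, and define
\begin{align}
\sigma_k&\triangleq\max\{|\widehat c_k(f_k)|,\tau\},&
D_k&\triangleq f_k(\widehat\theta_k)+\widehat\varphi_k(f_k;O_{k+1})+\{\sigma_k^2-|\widehat c_k(f_k)|^2\}^{1/2}\zeta_k,\nonumber\\
\widehat\sigma_n&\triangleq\frac{n-m}{\sum_{k=m}^{n-1}\sigma_k^{-1}},&
\widehat V_n^\opt&\triangleq\frac{\sum_{k=m}^{n-1}D_k/\sigma_k}{\sum_{k=m}^{n-1}1/\sigma_k}.\label{eq:seq}
\end{align}
The noise enters only when the estimated standard deviation is below $\tau$. It lets us avoid assuming a nonzero variance.

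For average utility, let $\gamma_k\triangleq1-1/k$. Let $\widehat\pi_k$ take at each history the first decision that attains the maximum in the Bellman equation for $(\widehat\theta_k,\gamma_k)$. Put $f_k(\theta)\triangleq(1-\gamma_k)V_\theta(\widehat\pi_k)$, computed with discount factor $\gamma_k$. Formula (\ref{eq:seq}) then defines $\widehat V^\opt_{\ave,n}$ and $\widehat\sigma_{\ave,n}$.

\section{Theoretical properties}

We say that $X_n=O_p(n^{-1/2})$ \emph{uniformly} if
$\lim_{t\to\infty}\limsup_n\sup_{\theta^*\in\Theta}P_{\theta^*}(\sqrt n|X_n|>t)=0$.

\subsection{The required length of follow-up}

Let $P^\alpha_\theta$ be the law of the process when decisions are drawn independently from $\alpha$. Our only further requirement on the design is the following.
\begin{itemize}
\item[(C1)] For each $N$ and each measurable set $B$ of histories there is $C_{N,B}<\infty$ such that
$|P^\alpha_\theta(H^N\in B)-P^\alpha_{\theta'}(H^N\in B)|\le C_{N,B}\,d(\theta,\theta')$ for all $\theta,\theta'\in\Theta$.
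\end{itemize}
The constants may depend on $N$ and $B$ in any way. We show that (C1) is a consequence of overlap. Say that the design has \emph{overlap through $N$ visits} if $\beta^j(a|h^j)$ is bounded away from zero for all $j<N$. The explicit bound uses one more condition, which the $K$-state model of Remark \ref{rem:model} satisfies.
\begin{itemize}
\item[(B4)] $\mathcal M=\{1,\ldots,K\}$ and $\mathcal Y=\mathcal T\times\mathcal X$ with a product measure. The set $\mathcal X$ is a connected open subset of a Euclidean space, with Lebesgue measure. The sets $\mathcal T$ and $\mathcal A$ are separable metric spaces whose measures have full support. The density $k_\theta$ is jointly continuous in $\theta\in\Theta_r$ and its other arguments. It is jointly real-analytic in real $\theta$ and the new covariate $x'\in\mathcal X$.
\end{itemize}

\begin{theorem}\label{thm:follow}
Assume (A1), (A2) and (B1)--(B3).
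\begin{enumerate}
\item There is $J_0<\infty$, which does not depend on the design, such that overlap through $J_0$ visits implies (C1).
\item Under (B4), one can take $J_0=2K$.
\item For every $K$ there is a model satisfying (B1)--(B4) in which overlap through $2K-1$ visits does not imply (C1).
\end{enumerate}
\end{theorem}

Thus ten visits are enough for five mood states, whatever the number of covariates or treatments. It is classical that $2K-1$ symbols determine the law of a finite-alphabet hidden Markov model \citep{paz1971}. Part 2 allows autoregression, and it gives a Lipschitz bound that holds across singular parameters.

\begin{remark}
Infinite differentiability cannot replace analyticity in part 1. Let the latent state count visits, and let the $Y^j$ be independent Bernoulli variables with means $1/2+4^{-j}e^{-1/(j\theta)}$, $\theta\in[0,1]$. If $J=N$, then $d(\theta,0)\le Ce^{-1/(N\theta)}$. So for every $N$, (C1) fails for the event $\{Y^{N+1}=1\}$.
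\end{remark}

\subsection{Simultaneous inference in the discounted utility setting}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), (B1)--(B3) and (C1). Let $\Pi$ be any class of regimes, possibly the class of all regimes.
\begin{enumerate}
\item For every $n\ge2$ and $\theta^*$, the projection intervals for $V_\theta(\pi)$, $\pi\in\Pi$, cover simultaneously with probability at least $1-\eta$. Their largest width is $O_p(n^{-1/2})$ uniformly, and so is $\sup_{\pi\in\Pi}|V_{\widehat\theta_n}(\pi)-V_{\theta^*}(\pi)|$.
\item For each fixed $\theta^*$ there are random vectors $\Xi_n$, on a possibly enlarged probability space, such that
\[
\sup_{\pi\in\Pi}\bigl|\sqrt n\{\widehat V_n(\pi)-V_{\theta^*}(\pi)\}-\widehat c_m(\pi)^\T\Xi_n\bigr|\overset p\to0 .
\]
The conditional law of $\Xi_n$ given $O_1,\ldots,O_m$ converges weakly in probability to $\mathcal N(0,\Id_p)$, and $\sup_{\pi\in\Pi}|\widehat c_m(\pi)|=O_p(1)$.
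\item For fixed $\theta^*$ and $\pi$, if $\nabla V_\theta(\pi)\ne0$ for all $\theta\in\Theta^*$, then
\[
\sqrt n\{\widehat V_n(\pi)-V_{\theta^*}(\pi)\}/|\widehat c_m(\pi)|\rightsquigarrow\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

Part 2 is stated conditionally because at a singular parameter the covariance $\widehat c_m(\pi)^\T\widehat c_m(\pi')$ need not converge.

\begin{remark}
A toy example shows why the scoring step is needed. Let $O$ be bivariate normal with identity covariance and mean $(\theta_1^2-\theta_2^2,\,2\theta_1\theta_2)$, and let $f(\theta)=|\theta|^2$, the norm of the mean. At $\theta^*=0$ the plug-in estimator is the norm of the sample mean. Its 95\% Wald interval has limiting coverage $P(\chi^2_2\le1.96^2)\approx0.85$. The corrected estimator is, to first order, the projection of an independent sample mean on a fitted unit vector, and this is normal.
\end{remark}

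\subsection{Inference for the optimal discounted value}

\begin{theorem}\label{thm:opt}
Under the assumptions of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item The projection interval for $V^\opt_\theta$ has coverage at least $1-\eta$ for every $n\ge2$ and $\theta^*$. Its width and the error $\widehat V^\opt_n-V^\opt_{\theta^*}$ are $O_p(n^{-1/2})$ uniformly.
\item For each fixed $\theta^*$, $\widehat\sigma_n=O_p(1)$ and
$\sqrt n(\widehat V_n^\opt-V^\opt_{\theta^*})/\widehat\sigma_n\rightsquigarrow\mathcal N(0,1)$.
\item For each fixed $\theta^*$, the regret $V^\opt_{\theta^*}-V_{\theta^*}(\widehat\pi_n)$ is $o_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}

For one-stage problems, regret of order $o_p(n^{-1/2})$ without a margin condition was obtained by \citet{luedtke2020}.

We next return to the identifiability conditions of \citet{xu2020}. A \emph{relabeling} is an affine bijection of $\Theta$ that leaves $q_\theta(h)$ unchanged for every history $h$. Call $\theta^*$ \emph{regular} if it is interior, $I_{\theta^*}$ is nonsingular, and every point of $\Theta^*$ is a relabeling of $\theta^*$. No overlap is needed at such a point.

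\begin{corollary}\label{cor:reg}
Assume (A1)--(A3) and (B1)--(B3), and let $\theta^*$ be regular. Then parts 2 and 3 of Theorems \ref{thm:main} and \ref{thm:opt} hold at $\theta^*$. Furthermore:
\begin{enumerate}
\item $\sqrt n(\widehat V_n-V_{\theta^*})$ converges weakly in $\ell^\infty(\Pi)$ to the centered Gaussian process with covariance $\nabla V_{\theta^*}(\pi)^\T I_{\theta^*}^{-1}\nabla V_{\theta^*}(\pi')$, which is the information bound;
\item if $V^\opt_\theta$ is differentiable at $\theta^*$, then $\widehat\sigma_n^2\overset p\to\max\{\tau^2,(\nabla V^\opt_{\theta^*})^\T I_{\theta^*}^{-1}\nabla V^\opt_{\theta^*}\}$.
\end{enumerate}
\end{corollary}

\subsection{Inference in the average utility setting}

The constants above depend on $\gamma$. For the optimal value, this dependence disappears under a mixing condition.
\begin{itemize}
\item[(D1)] $\mathcal A$ is finite, $\alpha$ is uniform, and $\Pi$ is the class of all regimes. The spaces $\mathcal M$ and $\mathcal Y$ are compact metric spaces, and $\upsilon$ and $\nu$ are probability measures with full support. The density $k_\theta$ is positive for $\theta\in\Theta$ and jointly continuous, and $G$ is bounded. The utility is $U^j=\mathcal U(Y^j,A^j,Y^{j+1})$ for a continuous function $\mathcal U$ with values in $[0,1]$.
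\end{itemize}
This condition suits bounded symptom scores and excludes untruncated Gaussian covariates. It concerns the latent and observed states only, and no regime is required to make the belief process ergodic. Define $v_\theta(\gamma)\triangleq(1-\gamma)V^\opt_\theta$ for $\gamma<1$, and $v_\theta(1)\triangleq V^\opt_{\ave,\theta}$.

\begin{theorem}\label{thm:ave}
Assume (A1), (A2), (B1)--(B3), (C1) and (D1).
\begin{enumerate}
\item For every $n\ge2$ and $\theta^*$, the projection intervals for $v_\theta(\gamma)$, $\gamma\in[0,1]$, cover simultaneously with probability at least $1-\eta$. Their largest width and the error $\widehat V^\opt_{\ave,n}-V^\opt_{\ave,\theta^*}$ are $O_p(n^{-1/2})$ uniformly.
\item For each fixed $\theta^*$, $\widehat\sigma_{\ave,n}=O_p(1)$ and
$\sqrt n(\widehat V^\opt_{\ave,n}-V^\opt_{\ave,\theta^*})/\widehat\sigma_{\ave,n}\rightsquigarrow\mathcal N(0,1)$.
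\end{enumerate}
\end{theorem}

\section{Conclusions}

In an analytic latent-state model with enough follow-up, inference about treatment regimes does not require the latent states to be identified. An analyst may therefore work with an upper bound on the number of states and still obtain root-$n$ intervals.

The results have limits. They assume a correct model and no unmeasured confounding. The constants are not explicit, and neither is $J_0$ outside (B4). The projection intervals are valid uniformly in $\theta^*$, but the normal limits are pointwise; see \citet{hirano2012} for obstacles to uniform limits for nondifferentiable targets. For average utility we treat only the optimal value. Finally, the estimators require global likelihood maximization and planning, and we have not studied their computational cost or numerical performance.

\section*{Appendix I: Families of analytic functions}

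Throughout the appendices, $C$ and $c$ are positive constants that may change from line to line. We use two groups of published facts.

First, the ring of germs of holomorphic functions at a point of $\mathbb C^l$ is Noetherian. If functions whose germs lie in an ideal converge uniformly on a neighborhood of the point, then the germ of the limit lies in that ideal \citep[Section 6.3]{hormander1990}.

Second, call a set \emph{definable} if it is built from polynomials and from analytic functions restricted to compact boxes, using finitely many inequalities, Boolean operations and projections. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. If $x(s)$, $0<s<\epsilon$, is a bounded definable curve, then $t\mapsto x(t^e)$ extends analytically to $t=0$ for some integer $e\ge1$ \citep{vandendries1996}.

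\begin{lemma}\label{lem:dom}
Let $\mathcal K$ be a compact subset of an open set $\Omega\subset\mathbb C^l$. Let $\mathcal F$ be a set of bounded holomorphic functions on $\Omega$, and let $E$ be its closed linear span in the supremum norm $\|\cdot\|_\Omega$. There are finitely many $f_i\in\mathcal F$ and a constant $C$ such that
\[
|f(z)|\le C\|f\|_\Omega\max_i|f_i(z)|\qquad\text{for all }f\in E,\ z\in\mathcal K .
\]
\end{lemma}

\begin{proof}
Fix $z_0\in\mathcal K$. Finitely many $f_i\in\mathcal F$ generate the same ideal of germs at $z_0$ as $\mathcal F$ does, and this ideal contains the germ of every $f\in E$. Hence $E$ is the union over $j$ of the sets
\[
\{f\in E:|f|\le j\max_i|f_i|\text{ on }\Omega\cap B(z_0,1/j)\}.
\]
These sets are closed, convex and symmetric. By Baire's theorem, one of them contains a ball about the origin. This proves the inequality near $z_0$, and compactness of $\mathcal K$ completes the proof.
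\end{proof}

\begin{lemma}\label{lem:point}
Let $\mathcal K$ and $\Omega$ be as above. Let $f(z,o)$ be holomorphic in $z\in\Omega$ and measurable in $o$, with $|f(z,o)|\le F(o)$ and $\int F\,d\mu<\infty$ for some measure $\mu$. There are finitely many sets $B_i$ such that, for almost every $o$ and all $z\in\mathcal K$,
\[
|f(z,o)|\le CF(o)\max_i\Bigl|\int_{B_i}f(z,\cdot)\,d\mu\Bigr| .
\]
\end{lemma}

\begin{proof}
Take an open set $\Omega'\supset\mathcal K$ with compact closure in $\Omega$. Let $E$ be the closed span in $C(\overline{\Omega'})$ of the holomorphic functions $z\mapsto\int_Bf(z,\cdot)\,d\mu$. By separability and the Hahn--Banach theorem, $E$ is the common kernel of countably many continuous functionals $\Gamma_j$. Each is a finite complex measure, so Fubini's theorem gives $\int_B\Gamma_jf(\cdot,o)\,d\mu(o)=0$ for every $B$. Thus $f(\cdot,o)\in E$ for almost every $o$. Now apply Lemma \ref{lem:dom} on $\Omega'$.
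\end{proof}

\begin{lemma}\label{lem:secant}
Let $\mathcal K\subset\mathbb R^p$ be compact and semialgebraic, and let $g$ be a real-analytic map from a neighborhood of $\mathcal K$ into $\mathbb R^l$. There are $\kappa>0$ and $C$ such that
\[
\min_{|u|\le1}|g(\theta)-Dg(\theta)u|\le C|g(\theta)|^{1+\kappa}\qquad\text{for all }\theta\in\mathcal K .
\]
\end{lemma}

\begin{proof}
The left side is continuous, definable and at most $|g(\theta)|$, so only small positive values of $|g|$ matter. We may therefore assume that $|g|$ takes every value in some interval $(0,\epsilon)$. Select definably a maximizer $\theta(s)$ of the left side on $\{\theta\in\mathcal K:|g(\theta)|=s\}$. Choose $e$ so that $\vartheta(t)\triangleq\theta(t^e)$ is analytic at zero. Then $g\{\vartheta(t)\}=t^ew+O(t^{e+1})$ for a unit vector $w$. For small $t$, the vector $u=t\vartheta'(t)/e$ has norm at most one, and
\[
Dg\{\vartheta(t)\}u=\frac te\,\frac d{dt}g\{\vartheta(t)\}=t^ew+O(t^{e+1}).
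\]
The claim follows with $\kappa=1/e$.
\end{proof}

\section*{Appendix II: Proof of Theorem \ref{thm:follow}}

If $\theta_0\in\Theta$ and $|\theta-\theta_0|<s\le r$, then (B2) gives
\begin{equation}\label{eq:env}
|k_\theta|\le e^{sG}k_{\theta_0},\qquad\text{and}\qquad k_\theta\ge e^{-sG}k_{\theta_0}\ \text{ if }\theta\in\Theta .
\end{equation}
For $s\le\min(r,\lambda/2)$, let $\Omega\supset\Theta$ be a finite union of complex balls of radius $s$ with centers $\theta_l\in\Theta$. Define $\overline q(h^N)$ by replacing each $k_\theta$ in $q_\theta(h^N)$ with $e^{sG}k_{\theta_l}$ and summing over $l$. Then $|q_\theta|\le\overline q$ on $\Omega$. By (B3), $\overline q$ is integrable for $\mu_N\triangleq\nu^N\times\alpha^{N-1}$. Hence each function
\[
f_{N,B}(\theta,\theta')\triangleq\int_B(q_\theta-q_{\theta'})\,d\mu_N
\]
is bounded and holomorphic on $\Omega^2$. Condition (C1) says that $|f_{N,B}|\le C_{N,B}\,d$ on $\Theta^2$.

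Put $d_N\triangleq\int|q_\theta-q_{\theta'}|\,d\mu_N$, which is nondecreasing in $N$. On $\{J\ge N\}$ the history $H^N$ has sub-density $q_\theta\prod_{j<N}\beta^j$. So overlap through $N$ visits gives $d_N\le Cd$.

\medskip\noindent\emph{Part 1.}
Apply Lemma \ref{lem:dom} to the set of all $f_{N,B}$, with $\mathcal K=\Theta^2$. Let $J_0$ be the largest $N$ among the finitely many functions obtained. Each of these is at most $d_{J_0}$ in absolute value, which proves the claim.

\medskip\noindent\emph{Part 2: reduction to an arc.}
Suppose that some $f=f_{N,B}$ is not bounded by a multiple of $d_{2K}$ on $\Theta^2$. By Lemma \ref{lem:point} there is a finite vector $g$ of functions $f_{2K,B_i}$ with $c|g|\le d_{2K}\le C|g|$. The set $\{|g|<s|f|\}\subset\Theta^2$ is then nonempty for every $s>0$. Definable selection gives an arc $\{\theta(t),\theta'(t)\}$ in $\Theta^2$, analytic at $t=0$, along which $f\ne0$ for $t>0$ and $g=o(f)$.

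Let $e\ge0$ be the order of vanishing of $f$ along the arc. Then $d_{2K}=O(t^{e+1})$. By Lemma \ref{lem:point},
\begin{equation}\label{eq:order}
q_{\theta(t)}(h)-q_{\theta'(t)}(h)=O(t^{e+1})
\end{equation}
for almost every history $h$ of at most $2K$ visits. By (B4) and Cauchy's formula, the Taylor coefficients in $t$ are continuous in $h$, so (\ref{eq:order}) holds for every such history. We will show that it holds for histories of every length. Differentiating under the integral then gives $f=O(t^{e+1})$, a contradiction.

\medskip\noindent\emph{Part 2: the module of forward variables.}
Let $\mathbb A$ be the ring of real-analytic functions on $\mathcal X$. It is an integral domain because $\mathcal X$ is connected. Let $\mathbb F$ be its field of fractions. The ring $\mathcal R\triangleq\mathbb F[[t]]$ of formal power series is a local principal ideal domain.

Write a history of $j$ visits as $(w,x)$, where $x$ is the last covariate, and call $j$ the length of $w$. Its forward variables are the $K$ terms of $q_\theta(w,x)$ that correspond to the $K$ values of the last latent state. Stack the Taylor series of these variables under $\theta(t)$ and under $\theta'(t)$, regarded as functions of $x$, into a row vector $v_w\in\mathbb A[[t]]^{2K}$. For $\omega\in\mathcal A\times\mathcal T$, the forward recursion reads
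\begin{equation}\label{eq:forward}
v_{(w,x,\omega)}(x')=v_w(x)\,T(x,\omega,x'),
\end{equation}
where the matrix $T$ does not depend on $w$. Let $L_j$ be the $\mathcal R$-span of the $v_w$ of length at most $j$, with $L_0=0$, and let $L=\bigcup_jL_j$. As a submodule of $\mathcal R^{2K}$, $L$ is free of rank at most $2K$. Hence $L/tL$ has dimension at most $2K$ over $\mathbb F$, and
\begin{equation}\label{eq:stab}
L_{j+1}\subset L_j+tL
\end{equation}
holds for some $j=j_0\le2K$.

We claim that (\ref{eq:stab}) for $j$ implies (\ref{eq:stab}) for $j+1$. Let $w$ have length $j+1$. Write $v_w$ as a finite sum $\sum_ic_iv_{w_i}$, where $c_i\in\mathcal R$, and $c_i\in t\mathcal R$ unless $w_i$ has length at most $j$. The coefficients of the $c_i$ have countably many denominators, and each vanishes on a null set. For $x$ outside these sets we may evaluate at $x$ and apply (\ref{eq:forward}). This gives
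\[
v_{(w,x,\omega)}=\sum_ic_i(x)\,v_{(w_i,x,\omega)}\in L_{j+1}+tL .
\]

It remains to treat the exceptional $x$. By the elementary divisor theorem, any submodule of $\mathcal R^{2K}$ has the form $\{v:\Gamma_i(v)\in t^{e_i}\mathcal R,\ i\le2K\}$, for $\mathcal R$-linear forms $\Gamma_i$ and $0\le e_i\le\infty$, where $t^\infty=0$. Membership is therefore a countable list of conditions. After clearing denominators, each says that a fixed finite $\mathbb A$-linear combination of the Taylor coefficients of $v$ vanishes at every $x'$. For $v=v_{(w,x,\omega)}$ and fixed $x'$, these combinations are continuous in $x$. They vanish for almost every $x$, and hence for every $x$. This proves the claim.

It follows that $L=L_{j_0}+tL$, so $L=L_{j_0}$ by Nakayama's lemma. Consider the linear form that subtracts the sum of the last $K$ coordinates from the sum of the first $K$. By (\ref{eq:order}), it maps the generators of $L_{j_0}$ into $t^{e+1}\mathcal R$. It therefore maps every $v_w$ into $t^{e+1}\mathcal R$, which is (\ref{eq:order}) for all lengths.

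\medskip\noindent\emph{Part 3.}
Take a single decision and a latent state that never changes and equals $l$ with probability $w_l\ge1/(2K)$. Let $X^1$ be standard normal, with density $\phi$. In state $l$, let $X^2,X^3,\ldots$ be independent with density $\phi(x)(1+\chi_l\sin x)$, where $|\chi_l|\le1/2$. Conditions (B1)--(B4) hold. The law of $H^N$ determines, and is determined by, the moments $\sum_lw_l\chi_l^i$ for $i\le N-1$.

At distinct $\chi_l$, the map from $(w,\chi)\in\mathbb R^{2K}$ to the moments of orders $0,\ldots,2K-1$ is locally invertible. Indeed, its Jacobian determinant is $\prod_lw_l$ times a confluent Vandermonde determinant. So there are two parameters with the same law of $H^{2K-1}$ and different laws of $H^{2K}$. If $J=2K-1$, they violate (C1). \qed

\section*{Appendix III: Proofs for discounted utility}

Let $\xi_\theta\triangleq I_\theta^{+/2}S_\theta$, and let $\Lambda_\theta$ be the orthogonal projection onto the range of $I_\theta$. Write $d_H(\theta,\theta')\triangleq\|q_\theta^{1/2}-q_{\theta'}^{1/2}\|_{L^2(\mu)}$, so that $d\le2d_H$. By (B2), the laws $P_\theta$ have the same null sets. Lemmas \ref{lem:chart} and \ref{lem:lr} do not use (C1).

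\begin{lemma}\label{lem:chart}
There is $s>0$ with the following property. Let $\theta_1,\theta_2\in\Theta$ have the same density $q_0$, and let $\mathcal K_i\triangleq\{\theta\in\Theta:|\theta-\theta_i|\le s\}$. There are a function $F\ge1$ with $\int F^{17}q_0\,d\mu<\infty$ and finitely many events $B_i$ such that, almost everywhere and for all $\theta\in\mathcal K_1$ and $\theta'\in\mathcal K_2$,
\begin{gather*}
q_0/F\le q_\theta,\,q_{\theta'}\le Fq_0,\qquad |\xi_\theta|\le CF^2,\\
|q_\theta-q_{\theta'}|\le CFq_0\max_i|P_\theta(B_i)-P_{\theta'}(B_i)|\le CFq_0\,d(\theta,\theta').
\end{gather*}
Consequently there is $\overline\delta>0$ such that, for all $\theta,\theta'\in\Theta$ with $d=d(\theta,\theta')\le\overline\delta$,
\begin{equation}\label{eq:mom}
|\E_{\theta'}\xi_\theta|+\|\E_{\theta'}\xi_\theta\xi_\theta^\T-\Lambda_\theta\|\le Cd,\qquad
\E_{\theta'}|\xi_\theta|^8\le C,\qquad
\int\frac{(q_\theta-q_{\theta'})^2}{q_\theta}\,d\mu\le Cd^2 .
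\end{equation}
\end{lemma}

\begin{proof}
Let $G^+\triangleq\sum_{j\le J}G^j$. On $\{J\ge N\}$, the law of the first $N$ visits is bounded by their law under the regime obtained by normalizing the $\beta^j$. For $t\le\lambda/2$, the Cauchy--Schwarz and Jensen inequalities and (B3) give
\[
\E_\theta e^{tG^+}\le\sum_NP_\theta(J=N)^{1/2}C_0^{Nt/\lambda}.
\]
By (A2) we can choose $s<r/3$ so that this is bounded on $\Theta$ at $t=51s$. Put $F\triangleq\max_i\E_{\theta_i}(e^{3sG^+}|O)$.

By (\ref{eq:env}), $q_\theta$ is holomorphic on $B(\theta_i,3s)$ with $|q_\theta|\le Fq_0$. Jensen's inequality gives the lower bound on $\mathcal K_i$, and Cauchy's estimate gives $|\nabla q_\theta|\le CFq_0$ on $B(\theta_i,2s)$. In particular, $I_\theta$ is finite and continuous. Also $\E_\theta S_\theta=0$ on the interior of $\Theta$, and hence on $\Theta$.

Lemma \ref{lem:point}, applied to $q_\theta-q_{\theta'}$, gives the bound on differences. Applied to $(\theta,u)\mapsto u^\T\nabla q_\theta$, it gives, first for real $|u|\le1$ and then by scaling for all real $u$,
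\[
|u^\T\nabla q_\theta|\le CFq_0\int|u^\T\nabla q_\theta|\,d\mu\le CFq_0(u^\T I_\theta u)^{1/2}.
\]
Divide by $q_\theta$ and take $u=I_\theta^{+/2}w$ with $|w|=1$ to get $|\xi_\theta|\le CF^2$.

Since $\E_\theta\xi_\theta=0$ and $\E_\theta\xi_\theta\xi_\theta^\T=\Lambda_\theta$, integrating these bounds gives (\ref{eq:mom}) on $\mathcal K_1\times\mathcal K_2$. The relative interiors of finitely many such products cover the compact set $\{d=0\}\subset\Theta^2$. As $d$ is continuous, they cover $\{d\le\overline\delta\}$ for some $\overline\delta>0$.
\end{proof}

\begin{lemma}\label{lem:lr}
There are $c$, $C$ and $t_0$ such that, for all $k$, $\theta^*$ and $t\ge t_0$,
\[
P_{\theta^*}\Bigl\{\sup_{d(\theta,\theta^*)\ge t/\sqrt k}\ \prod_{i\le k}\frac{q_\theta(O_i)}{q_{\theta^*}(O_i)}\ge e^{-ct^2}\Bigr\}\le Ce^{-ct^2}.
\]
Hence $\delta_k\triangleq d(\widehat\theta_k,\theta^*)$ satisfies $\E\delta_k^4\le C/k^2$. Moreover, $P_{\theta^*}(\theta^*\in\mathcal C_n)\ge1-\eta$, and $\sup_{\theta\in\mathcal C_n}d(\theta,\theta^*)=O_p(n^{-1/2})$ uniformly.
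\end{lemma}

\begin{proof}
We use Theorem 1 of \citet{wong1995}. It gives universal constants $c_1,\ldots,c_4$ with the following property. Suppose that a class of densities has Hellinger bracketing entropy $H$ with
\[
\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}H^{1/2}(u/c_3)\,du\le c_4\sqrt k\,\epsilon^2 .
\]
Then, with probability at least $1-4e^{-c_2k\epsilon^2}$, the supremum of the likelihood ratio over members at Hellinger distance at least $\epsilon$ from the truth is below $e^{-c_1k\epsilon^2}$.

Cover $\Theta$ by finitely many sets $\mathcal K_1$ from Lemma \ref{lem:chart}, taking $\theta_2=\theta_1$. The map $\theta\mapsto\{P_\theta(B_i)\}_i$ sends $\{\theta\in\mathcal K_1:d_H(\theta,\theta^*)\le2\epsilon\}$ into a cube of side $C\epsilon$ and fixed dimension. Divide this cube into cubes of side $u$. Two parameters mapped into the same small cube satisfy $|q_\theta^{1/2}-q_{\theta'}^{1/2}|\le CuF^{3/2}q_0^{1/2}$, so each small cube yields a bracket of size $Cu$. Hence the class $\{q_\theta:d_H(\theta,\theta^*)\le2\epsilon\}$ has $H(u)\le C+C\log_+(\epsilon/u)$, uniformly in $\theta^*$.

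The entropy condition therefore holds once $\sqrt k\,\epsilon$ exceeds a constant. Summing over $\epsilon=2^{l-1}t/\sqrt k$, $l\ge0$, proves the first claim. The moment bound follows because the maximized likelihood ratio is at least one.

Let $L\triangleq\prod_{i>n/2}q_{\widehat\theta_n}(O_i)/q_{\theta^*}(O_i)$. It has mean one, so $P(L>1/\eta)\le\eta$, which is the coverage claim. On $\{\delta_n\le\overline\delta\}$, the last bound in (\ref{eq:mom}) gives $\E(L^{-1}|\widehat\theta_n)\le\exp(Cn\delta_n^2)$. So $L^{-1}$ is bounded in probability, uniformly in $\theta^*$. Every $\theta\in\mathcal C_n$ has likelihood ratio at least $\eta L$ on the second half of the sample. The first claim, applied to that half, completes the proof.
\end{proof}

Call a family $\mathcal G$ of real functions on $\Theta$ \emph{admissible} if two conditions hold. Its members extend to uniformly bounded holomorphic functions on a common complex neighborhood of $\Theta$. Each $f\in\mathcal G$ satisfies $|f(\theta)-f(\theta')|\le C_f\,d(\theta,\theta')$ on $\Theta^2$ for some $C_f$. Put
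\[
c_\theta(f)\triangleq I_\theta^{+/2}\nabla f(\theta),\qquad
\mathsf B_f(\theta,\theta^*)\triangleq f(\theta)+c_\theta(f)^\T\E_{\theta^*}\xi_\theta-f(\theta^*).
\]
Thus $\mathsf B_f$ is the bias of a scoring step taken from $\theta$.

\begin{lemma}\label{lem:adm}
Let $\mathcal G$ be admissible, and write $\delta=d(\theta,\theta^*)$.
\begin{enumerate}
\item[(a)] The constant $C_f$ can be chosen independent of $f$. Also $\nabla f(\theta)$ lies in the range of $I_\theta$, and $|c_\theta(f)|\le C$. If $\delta\le\overline\delta$, then $|\mathsf B_f(\theta,\theta^*)|\le C\delta$. Here $C$ does not depend on $f$, $\theta$ or $\theta^*$.
\item[(b)] For fixed $\theta^*$, the maps $f\mapsto\{f(\theta)-f(\theta^*)\}/\delta$, indexed by $\theta\notin\Theta^*$, form a relatively compact subset of $\ell^\infty(\mathcal G)$.
\item[(c)] For fixed $\theta^*$, there are $\kappa>0$ and $C$ such that $\sup_{f\in\mathcal G}|\mathsf B_f(\theta,\theta^*)|\le C\delta^{1+\kappa}$ whenever $\delta\le\overline\delta$.
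\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lemma \ref{lem:dom}, applied to the functions $f(\theta)-f(\theta')$, gives a common constant. Differentiating at interior points gives
\[
|u^\T\nabla f(\theta)|\le C\int|u^\T\nabla q_\theta|\,d\mu\le C(u^\T I_\theta u)^{1/2},
\]
and this extends to $\Theta$ by continuity. The claims about $\nabla f$ and $c_\theta(f)$ follow. The bound on $\mathsf B_f$ then follows from (\ref{eq:mom}).

(b) Let $\Omega'\supset\Theta$ be open with compact closure in the common neighborhood. Apply Lemma \ref{lem:dom} on $\Omega'$ to the functions $f-f(\theta^*)$. It shows that the maps in question are $C$-Lipschitz in $f$ for the norm $\|\cdot\|_{\Omega'}$. They are bounded by (a), and $\mathcal G$ is totally bounded in this norm by Montel's theorem. The Arzel\`a--Ascoli theorem gives the claim.

(c) Fix $\theta_1=\theta_2\in\Theta^*$ in Lemma \ref{lem:chart}, so that $q_0=q_{\theta^*}$. Consider the following functions of $(\theta,u)$:
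\[
r_o\triangleq q_\theta(o)-q_{\theta^*}(o)-u^\T\nabla q_\theta(o),\qquad
r_f\triangleq f(\theta)-f(\theta^*)-u^\T\nabla f(\theta).
\]
Apply Lemma \ref{lem:point} to the first family and Lemma \ref{lem:dom} to the second, on $\mathcal K_1\times\{|u|\le1\}$. This yields finitely many events $B_i$ and functions $f_i\in\mathcal G$. Let $g(\theta)$ be the vector with entries $P_\theta(B_i)-P_{\theta^*}(B_i)$ and $f_i(\theta)-f_i(\theta^*)$. Then
\[
|r_o|\le CFq_{\theta^*}|g(\theta)-Dg(\theta)u|,\qquad
\sup_f|r_f|\le C|g(\theta)-Dg(\theta)u|,\qquad |g(\theta)|\le C\delta .
\]
By Lemma \ref{lem:secant}, for each $\theta\in\mathcal K_1$ there is a real $u$ with $|u|\le1$ and $|g(\theta)-Dg(\theta)u|\le C\delta^{1+\kappa}$.

Let $\varphi\triangleq c_\theta(f)^\T\xi_\theta$. Then $|\varphi|\le CF^2$ and $\E_\theta\varphi=0$. By (a),
$\int\varphi\,u^\T\nabla q_\theta\,d\mu=\nabla f^\T I_\theta^+I_\theta u=u^\T\nabla f$. Therefore
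\[
\mathsf B_f=f(\theta)-f(\theta^*)-\int\varphi\,(q_\theta-q_{\theta^*})\,d\mu=r_f-\int\varphi\,r_o\,d\mu(o)=O(\delta^{1+\kappa}).
\]
Finitely many sets $\mathcal K_1$ cover a neighborhood of $\Theta^*$ in $\Theta$, and we take the smallest of their exponents. Outside this neighborhood $\delta$ is bounded below, so (a) suffices.
\end{proof}

\begin{lemma}\label{lem:value}
Under (A3) and (C1), the functions $\theta\mapsto V_\theta(\pi)$, with $\pi$ ranging over all regimes, form an admissible family.
\end{lemma}

\begin{proof}
Take $\Omega$ and $\overline q$ as in Appendix II, with $s$ so small that $\gamma C_0^{s/\lambda}<1$. We have $\E^\pi_\theta U^j=\int wq_\theta\,d\mu_{j+1}$, where $w\triangleq U^j\prod_{i\le j}\pi^i$. By the Cauchy--Schwarz inequality, (A3) and (B3),
\[
\int|w|\,\overline q\,d\mu_{j+1}=\sum_l\E^\pi_{\theta_l}\Bigl\{|U^j|\exp\Bigl(s\sum_{i\le j+1}G^i\Bigr)\Bigr\}\le C\,C_0^{js/\lambda}.
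\]
So the series defining $V_\theta(\pi)$ converges uniformly on $\Omega$, with a bound free of $\pi$. Approximating $w$ by simple functions shows that $V_\theta(\pi)-V_{\theta'}(\pi)$ lies in the closed span of the $f_{N,B}$ on $\Omega^2$. Lemma \ref{lem:dom} and (C1) bound it by $Cd(\theta,\theta')$.
\end{proof}

We now account for estimation of the information. Write $\widehat\xi_k\triangleq\widehat I_k^{+/2}S_{\widehat\theta_k}$, so that $\widehat\varphi_k(f;\cdot)=\widehat c_k(f)^\T\widehat\xi_k$. Let $\E_k$ and $\Var_k$ refer to a new patient, with the first $k$ patients held fixed.

\begin{lemma}\label{lem:info}
Let $\mathcal G$ be admissible. There are events $E_k\subset\{\delta_k\le\overline\delta\}$ and variables $\varepsilon_k\ge0$, determined by the first $k$ patients, with $P(E_k^c)+\E(\varepsilon_k^4;E_k)\le C/k^2$. On $E_k$, the matrices $\widehat I_k$ and $I_{\widehat\theta_k}$ have the same range, and for all $f\in\mathcal G$,
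\begin{gather*}
\|\Var_k\widehat\xi_k-\Lambda_{\widehat\theta_k}\|\le C\varepsilon_k,\qquad \E_k|\widehat\xi_k|^3\le C,\qquad
\tfrac23|c_{\widehat\theta_k}(f)|^2\le|\widehat c_k(f)|^2\le C,\\
\bigl|f(\widehat\theta_k)+\E_k\widehat\varphi_k(f;O)-f(\theta^*)-\mathsf B_f(\widehat\theta_k,\theta^*)\bigr|\le C\varepsilon_k^2 .
\end{gather*}
The constants do not depend on $\theta^*$.
\end{lemma}

\begin{proof}
We omit the subscript $\widehat\theta_k$. Let $\widehat\Lambda\triangleq I^{+/2}\widehat I_kI^{+/2}$, which is an average of $\xi\xi^\T$ over patients independent of $\widehat\theta_k$. Put
\[
\varepsilon_k\triangleq\delta_k+\|\widehat\Lambda-\Lambda\|,\qquad
E_k\triangleq\{\delta_k\le\overline\delta,\ \varepsilon_k\le1/2\}.
\]
By (\ref{eq:mom}) and Lemma \ref{lem:lr}, $\E(\varepsilon_k^4;\delta_k\le\overline\delta)\le C/k^2$. Markov's inequality then bounds $P(E_k^c)$.

The score lies in the range of $I$ almost surely, so $\widehat I_k=I^{1/2}\widehat\Lambda I^{1/2}$. On $E_k$, the matrix $\widehat\Lambda$ has eigenvalues in $[1/2,3/2]$ on that range. Hence $\widehat I_k^+=I^{+/2}\widehat\Lambda^+I^{+/2}$ and $\|\widehat\Lambda^+-\Lambda\|\le2\varepsilon_k$. It follows that
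\[
|\widehat c_k(f)|^2=c(f)^\T\widehat\Lambda^+c(f),\qquad \widehat\varphi_k(f;\cdot)=c(f)^\T\widehat\Lambda^+\xi .
\]
Together with $|\E_k\xi|\le C\delta_k$, these give the last two bounds. Finally, $\widehat\xi_k=Q\xi$ with $Q=\widehat I_k^{+/2}I^{1/2}$. Since $Q^\T Q=\widehat\Lambda^+$ and $Q\widehat\Lambda Q^\T=\Lambda$, the first two bounds follow from (\ref{eq:mom}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:adm}(a) and \ref{lem:value}, $\sup_\pi|V_\theta(\pi)-V_{\theta'}(\pi)|\le Cd(\theta,\theta')$. Part 1 follows from Lemma \ref{lem:lr}.

For part 2, let $\zeta\sim\mathcal N(0,\Id_p)$ be independent of the data. Set $\Xi_n=\zeta$ off $E_m$, and on $E_m$ set
\[
\Xi_n\triangleq(n-m)^{-1/2}\sum_{i>m}\{\widehat\xi_m(O_i)-\E_m\widehat\xi_m\}+(\Id_p-\Lambda_{\widehat\theta_m})\zeta .
\]
Lemma \ref{lem:info} and Lyapunov's theorem give the conditional limit. The last term is orthogonal to every $\widehat c_m(\pi)$. So by Lemmas \ref{lem:adm}(c) and \ref{lem:info}, on $E_m$,
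\[
\sup_\pi\bigl|\widehat V_n(\pi)-V_{\theta^*}(\pi)-(n-m)^{-1/2}\widehat c_m(\pi)^\T\Xi_n\bigr|\le C(\delta_m^{1+\kappa}+\varepsilon_m^2).
\]
The right side is $O_p(m^{-(1+\kappa)/2}+m^{-1})=o_p(n^{-1/2})$. Since $m/n\to0$, part 2 follows.

For part 3, note that $|c_\theta(\pi)|^2\ge|\nabla V_\theta(\pi)|^2/\|I_\theta\|$, which is bounded away from zero near $\Theta^*$. By Lemma \ref{lem:info}, $|\widehat c_m(\pi)|$ is bounded away from zero with probability tending to one. The claim now follows from part 2.
\end{proof}

\begin{lemma}\label{lem:seq}
Let $T$ be a real function on $\Theta$. Suppose that the functions $f_k$ in (\ref{eq:seq}) are determined by the first $k$ patients, belong to one admissible family, and satisfy
\begin{equation}\label{eq:target}
|f_k(\theta^*)-T(\theta^*)|\le\delta_k\,\omega_{\theta^*}(\delta_k)+C/k .
\end{equation}
Here $C$ is free of $\theta^*$, each $\omega_{\theta^*}$ is nondecreasing with values in $[0,C]$, and $\omega_{\theta^*}(t)\to0$ as $t\to0$. Then the estimator $\widehat T_n$ defined by (\ref{eq:seq}) has error $O_p(n^{-1/2})$ uniformly. For each fixed $\theta^*$, $\widehat\sigma_n=O_p(1)$ and $\sqrt n\{\widehat T_n-T(\theta^*)\}/\widehat\sigma_n\rightsquigarrow\mathcal N(0,1)$.
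\end{lemma}

\begin{proof}
With probability at least $1-C/m$, all the events $E_k$, $k\ge m$, occur. In that case $\tau\le\widehat\sigma_n\le C$ and
\[
\frac{\sqrt{n-m}\,\{\widehat T_n-T(\theta^*)\}}{\widehat\sigma_n}
=\frac1{\sqrt{n-m}}\sum_{k=m}^{n-1}1_{E_k}\frac{D_k-\E_kD_k}{\sigma_k}
+\frac1{\sqrt{n-m}}\sum_{k=m}^{n-1}1_{E_k}\frac{\E_kD_k-T(\theta^*)}{\sigma_k},
\]
where $\E_k$ also averages over $\zeta_k$. The first sum is a martingale. By Lemma \ref{lem:info}, its increments have bounded conditional third absolute moments and conditional variances $1_{E_k}\{1+O(\varepsilon_k)\}$. So the first term has uniformly bounded variance, and it converges to $\mathcal N(0,1)$ by the martingale central limit theorem \citep[Corollary 3.1]{hall1980}.

By Lemma \ref{lem:adm}(a) and (c), we may enlarge $\omega_{\theta^*}$, keeping its properties, so that $|\mathsf B_{f_k}(\widehat\theta_k,\theta^*)|\le\delta_k\omega_{\theta^*}(\delta_k)$ on $E_k$. The second term then has mean absolute value at most
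\[
\frac C{\sqrt n}\sum_{k=m}^{n-1}\Bigl[k^{-1/2}\{\E\,\omega_{\theta^*}^2(\delta_k)\}^{1/2}+k^{-1}\Bigr].
\]
This is bounded uniformly in $\theta^*$. For fixed $\theta^*$ it tends to zero, because $\E\,\omega^2_{\theta^*}(\delta_k)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
The claims about the projection interval follow from Lemma \ref{lem:lr}, because $|V^\opt_\theta-V^\opt_{\theta'}|\le Cd(\theta,\theta')$. For the rest it suffices to prove (\ref{eq:target}) with $T=V^\opt$. Part 3 is then immediate, and Lemma \ref{lem:seq} gives the other claims.

If $\delta_k=0$, then $V_{\widehat\theta_k}=V_{\theta^*}$ and (\ref{eq:target}) holds. Otherwise let $\mathsf M(v)\triangleq\sup_{\pi\in\Pi}v(\pi)$, and write $V_{\widehat\theta_k}=v+tw$ with $v=V_{\theta^*}$ and $t=\delta_k$. Evaluating $v=2(v+tw)-(v+2tw)$ at $\widehat\pi_k$ gives
\[
0\le\mathsf M(v)-v(\widehat\pi_k)\le\frac2k+t\cdot\frac{\mathsf M(v)-2\mathsf M(v+tw)+\mathsf M(v+2tw)}t .
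\]
The quotient is at most $2\|w\|_\infty\le C$, and it is $4$-Lipschitz in $w$. For fixed $w$ it tends to zero as $t\downarrow0$, because a convex function has a right derivative. By Lemma \ref{lem:adm}(b), $w$ ranges over a relatively compact set, so the convergence is uniform in $w$. This proves (\ref{eq:target}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
Nonsingularity gives $\int|u^\T\nabla q_{\theta^*}|\,d\mu\ge c|u|$, and $\nabla q_\theta$ is continuous in $L^1(\mu)$. So $d(\theta,\theta')\ge c|\theta-\theta'|$ on a small closed ball $\Theta'$ about $\theta^*$, on which $I_\theta$ is nonsingular. Thus (B1)--(B3) and (C1) hold with $\Theta'$ in place of $\Theta$.

By Lemma \ref{lem:lr} and compactness, with probability tending to one every $\widehat\theta_k$, $k\ge m$, has a relabeling in $\Theta'$. That relabeling maximizes the likelihood over $\Theta'$. It leaves the estimators unchanged when $\widehat I_k$ is nonsingular, as it is on $E_k$, and it changes $\widehat c_k$ only by an orthogonal matrix. So the pointwise conclusions for $\Theta'$ carry over, and we may assume that $\widehat\theta_k\overset p\to\theta^*$ and $\widehat I_k\overset p\to I_{\theta^*}$.

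The gradients $\nabla V_\theta(\pi)$ are equicontinuous by Cauchy's estimate. Hence $\widehat c_m(\pi)\overset p\to c_{\theta^*}(\pi)$ uniformly in $\pi$, which proves part 1. For part 2, let $\theta_k\to\theta^*$ and let $\pi_k$ be $o(1)$-optimal at $\theta_k$. By Montel's theorem, every subsequence of the functions $\theta\mapsto V_\theta(\pi_k)$ has a locally uniform limit point $f$. It satisfies $f\le V^\opt$ with equality at $\theta^*$, so $\nabla f(\theta^*)=\nabla V^\opt_{\theta^*}$. Therefore $\sigma_k^2$ converges in probability to the stated limit. Since $\sigma_k^{-1}\le\tau^{-1}$, so does $\widehat\sigma_n^2$.
\end{proof}

\section*{Appendix IV: Proof of Theorem \ref{thm:ave}}

Under (D1) there are constants $0<c_-<1<c_+$ with $c_-\le k_\theta\le c_+$ on $\Theta$. Put $\varsigma\triangleq c_-/c_+$. Define the predictive density $\rho_\theta(y|h,a)\triangleq q_\theta(h,a,y)/q_\theta(h)$ and the operator
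\[
(R_\theta f)(h,a)\triangleq\int f(h,a,y)\rho_\theta(y|h,a)\,\nu(dy).
\]

\medskip\noindent\emph{Step 1: the functions $\theta\mapsto\rho_\theta(y|h,a)$ form an admissible family.}
Analyticity of the filter under positivity is known \citep{han2006,tadic2019}; we include the short argument. Fix $\theta_0\in\Theta$ and a block of $l$ transitions with given observations and decisions. Let $T_\theta(m,dm')$ be the unnormalized kernel from the latent state before the block to the one at its end. The filter is updated across the block by $b\mapsto bT_\theta/(bT_\theta1)$.

Write $T_{\theta_0}(m,\cdot)=t(m)p_m$, where $p_m$ is a probability measure. Then $t\ge c_-^l$ and $\inf t\ge\varsigma\sup t$. Given the observations in the block, the latent states form a Markov chain, each of whose kernels dominates $\varsigma$ times a probability measure. So $\|p_m-p_{m'}\|\le2(1-\varsigma)^l$ in total variation norm.

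Let $b_0$ be a probability measure, and let $b$ be a complex measure with $\|b-b_0\|\le\varsigma/2$. Then $|bt|\ge(\varsigma/2)\sup t$. With $\overline p\triangleq b_0T_{\theta_0}/(b_0t)$,
\[
\Bigl\|\frac{bT_{\theta_0}}{bt}-\overline p\Bigr\|
=\frac1{|bt|}\Bigl\|\int t(m)(p_m-\overline p)\,(b-b_0)(dm)\Bigr\|\le2(1-\varsigma)^l .
\]
Fix $l$ so that the right side is at most $\varsigma/4$. Over all blocks of length at most $l$, $\|T_\theta-T_{\theta_0}\|\le C|\theta-\theta_0|$. So for complex $\theta$ near $\theta_0$, replacing $T_{\theta_0}$ by $T_\theta$ keeps the denominator bounded away from zero and moves the update by at most $\varsigma/4$. The filter at the first visit moves by at most $C|\theta-\theta_0|$.

By induction, the filter under $\theta$ is within $\varsigma/2$ of the filter under $\theta_0$ at visits $1,1+l,1+2l,\ldots$, and it is bounded in between. Hence the filter and $\rho_\theta$ are holomorphic and bounded on a neighborhood of $\Theta$, uniformly over histories.

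Lemma \ref{lem:point} and (C1) give $|q_\theta(h^N)-q_{\theta'}(h^N)|\le C_Nd(\theta,\theta')$ for almost every $h^N$, and by continuity for every $h^N$. Since $q_\theta(h^N)\ge c_-^N$, the family is admissible. Lemma \ref{lem:adm}(a) now gives a constant that is free of the length of the history:
\begin{equation}\label{eq:pred}
\|(R_\theta-R_{\theta'})f\|_\infty\le Cd(\theta,\theta')\|f\|_\infty .
\end{equation}

\medskip\noindent\emph{Step 2: relative values.}
We use a convexity argument in the spirit of \citet{platzman1980}. Fix $\theta\in\Theta$ and $\gamma<1$. Let $\Psi(\chi)\ge0$ be the optimal discounted value when $Z^1$ has density $\chi$. It is convex in $\chi$, being a supremum of linear functions. Let $\mathcal D$ be the set of densities with values in $[c_-,c_+]$. It contains the initial density and the conditional density $\chi_{\theta,h,a}$ of the next state.

By dynamic programming \citep[Chapter 10]{bertsekas1978}, the optimal value from history $h$ is $\max_a\{R_\theta\mathcal U(h,a)+\gamma\Psi(\chi_{\theta,h,a})\}$, and a regime that attains the maximum is optimal. The same holds for any initial density, so $\sup\Psi\le1+\sup_{\mathcal D}\Psi$.

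If $\chi,\chi'\in\mathcal D$ and $\chi\ge(1-\epsilon)\chi'$ with $0<\epsilon<1$, then convexity gives
\[
\Psi(\chi)\le(1-\epsilon)\Psi(\chi')+\epsilon\sup\Psi .
\]
Taking $1-\epsilon=\varsigma$ and maximizing over $\chi$ shows that $\sup\Psi-\Psi(\chi')\le1/\varsigma$. Taking $\epsilon=\|\chi-\chi'\|_\infty/c_-$ when this is below one then shows that $\Psi$ is Lipschitz on $\mathcal D$, with constant $1/(\varsigma c_-)$.

Let $W=W_{\theta,\gamma}$ be the optimal value from $h$ minus $V^\opt_\theta$. For histories $h,h'$ with last observations $y,y'$, we have shown that
\begin{gather}
v_\theta(\gamma)+W(h)=\max_aR_\theta(\mathcal U+\gamma W)(h,a),\qquad\|W\|_\infty\le C,\qquad\E_\theta W(H^1)=0,\label{eq:bell}\\
|W(h)-W(h')|\le\|\mathcal U(y,\cdot,\cdot)-\mathcal U(y',\cdot,\cdot)\|_\infty+C\max_a\|\chi_{\theta,h,a}-\chi_{\theta,h',a}\|_\infty,\label{eq:equi}
\end{gather}
with $C$ free of $\theta$ and $\gamma$. Sum (\ref{eq:bell}) along a trajectory. Every regime has long-run average utility at most $v_\theta(\gamma)+C(1-\gamma)$, and a maximizing regime has at least $v_\theta(\gamma)-C(1-\gamma)$. Thus
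\begin{equation}\label{eq:vanish}
|v_\theta(1)-v_\theta(\gamma)|\le C(1-\gamma).
\end{equation}

\medskip\noindent\emph{Step 3: the projection intervals.}
Let $\mathsf m^\pi_{\theta'}$ be the mixture, with weights $(1-\gamma)\gamma^{j-1}$, of the laws of $(H^j,A^j)$ under $\pi$ and $\theta'$. For any bounded function $f$ of the history,
\begin{equation}\label{eq:flow}
\mathsf m^\pi_{\theta'}[f-\gamma R_{\theta'}f]=(1-\gamma)\E_{\theta'}f(H^1).
\end{equation}
Since $(1-\gamma)V_{\theta'}(\pi)=\mathsf m^\pi_{\theta'}[R_{\theta'}\mathcal U]$, equations (\ref{eq:bell}) and (\ref{eq:flow}) give
\begin{equation}\label{eq:sim}
(1-\gamma)V_{\theta'}(\pi)\le v_\theta(\gamma)+\mathsf m^\pi_{\theta'}[(R_{\theta'}-R_\theta)(\mathcal U+\gamma W)]+(1-\gamma)\E_{\theta'}W(H^1),
\end{equation}
with equality if $\pi$ attains the maximum in (\ref{eq:bell}). The last two terms are at most $Cd(\theta,\theta')$ in absolute value, by (\ref{eq:pred}) and because $H^1$ is observed. By symmetry and (\ref{eq:vanish}),
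\begin{equation}\label{eq:lipave}
\sup_{\gamma\in[0,1]}|v_\theta(\gamma)-v_{\theta'}(\gamma)|\le Cd(\theta,\theta').
\end{equation}
Lemma \ref{lem:lr} now gives the claims about the projection intervals.

\medskip\noindent\emph{Step 4: reduction to Lemma \ref{lem:seq}.}
Let $\pi$ be the maximizing regime for $(\theta,\gamma)$. Define $f_{\theta,\gamma}(\theta')$ as the right side of (\ref{eq:sim}), with $\mathsf m^\pi_{\theta'}$ replaced by $\mathsf m^\pi_\theta$. By Step 1, these functions of $\theta'$ form an admissible family as $(\theta,\gamma)$ ranges over $\Theta\times[0,1)$.

By the identity theorem, $k_{\theta'}$ is a probability density for all real $\theta'$ near $\Theta$, so equality in (\ref{eq:sim}) holds for these $\theta'$ as well. As $\theta'\to\theta$, we have $R_{\theta'}-R_\theta=O(|\theta'-\theta|)$, and $\mathsf m^\pi_{\theta'}\to\mathsf m^\pi_\theta$ in total variation. So $f_{\theta,\gamma}$ and $\theta'\mapsto(1-\gamma)V_{\theta'}(\pi)$ have the same value and gradient at $\theta$. The estimator is therefore unchanged if we take $f_k=f_{\widehat\theta_k,\gamma_k}$.

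Write $v^*\triangleq v_{\theta^*}(1)$ and $\delta=d(\theta,\theta^*)$. By Lemma \ref{lem:seq}, it remains to show that
\begin{equation}\label{eq:goal}
|f_{\theta,\gamma}(\theta^*)-v^*|\le\delta\,\omega_{\theta^*}(\delta)+C_1(1-\gamma)
\end{equation}
for a large constant $C_1$ and a modulus $\omega_{\theta^*}$ as in that lemma. By (\ref{eq:pred}), (\ref{eq:vanish}) and (\ref{eq:lipave}), the left side is at most $C\delta+C(1-\gamma)$. So the smallest nondecreasing $\omega_{\theta^*}\ge0$ for which (\ref{eq:goal}) holds is bounded uniformly in $\theta^*$.

\medskip\noindent\emph{Step 5: this modulus tends to zero.}
The argument follows the primal--dual proof of Gol'shtein's perturbation theorem \citep[see][]{bonnans2000}. Suppose that the modulus does not tend to zero. Then there are $\epsilon>0$ and deterministic sequences, which we denote by $\theta_k$ and $\gamma_k$, such that $0<\delta_k\triangleq d(\theta_k,\theta^*)\to0$ and
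\begin{equation}\label{eq:contra}
|f_{\theta_k,\gamma_k}(\theta^*)-v^*|\ge\epsilon\delta_k+C_1e_k,\qquad e_k\triangleq1-\gamma_k .
\end{equation}
For large $C_1$, the bound in Step 4 forces $e_k\to0$. Let $v_k$, $W_k$, $R_k$ and $\mathsf m_k$ be the optimal normalized value, relative value, operator and maximizing occupation measure at $(\theta_k,\gamma_k)$. Put $R_*\triangleq R_{\theta^*}$ and $\dot R_k\triangleq(R_k-R_*)/\delta_k$. Note that $v_k\to v^*$.

We pass to subsequences so that the following hold.
\begin{itemize}
\item $\theta_k$ converges to some $\theta_\infty\in\Theta$.
\item $W_k$ converges uniformly to some $W$. To see that this is possible, note that the right side of (\ref{eq:equi}) at $\theta_\infty$ is a totally bounded pseudometric on histories, because $\mathcal U$ and $k_{\theta_\infty}$ are continuous on compact spaces. By Step 1, it differs from the right side at $\theta_k$ by at most $C|\theta_k-\theta_\infty|$. So the $W_k$ are bounded and asymptotically equicontinuous.
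\item $\dot R_k$ converges in operator norm. This is possible by Lemma \ref{lem:adm}(b) and Step 1.
\end{itemize}
Then $\dot R_k(\mathcal U+\gamma_kW_k)$, $\dot R_k(\mathcal U+W_k)$ and $\dot R_k(\mathcal U+W)$ converge uniformly to a common function $\Phi$. Along a further subsequence, $\mathsf m_k[\Phi]$ converges to some $\phi$.

Below, the constants in the terms $O(e_k)$ depend only on the bound on $\|W\|_\infty$ in (\ref{eq:bell}). By definition,
\begin{equation}\label{eq:lin}
f_{\theta_k,\gamma_k}(\theta^*)=v_k-\delta_k\{\phi+o(1)\}+O(e_k).
\end{equation}
Taking limits in (\ref{eq:bell}) gives $R_*(\mathcal U+W)-W\le v^*$. With (\ref{eq:flow}), this yields the upper bound
\[
v_k=\mathsf m_k[R_k(\mathcal U+W)-W]+O(e_k)\le v^*+\delta_k\{\phi+o(1)\}+O(e_k).
\]
For a lower bound, (\ref{eq:bell}) gives, at every $(h,a)$,
\[
v_k\ge R_*(\mathcal U+W_k)-W_k+\delta_k\dot R_k(\mathcal U+W_k)-O(e_k).
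\]
Integrate this against $\mathsf m_l$ and let $l\to\infty$ with $k$ fixed. By (\ref{eq:pred}) and (\ref{eq:flow}),
\[
\mathsf m_l[R_*(\mathcal U+W_k)-W_k]=v_l+O(\delta_l+e_l)\to v^* .
\]
Hence $v_k\ge v^*+\delta_k\{\phi-o(1)\}-O(e_k)$. Substituting both bounds into (\ref{eq:lin}) gives
\[
|f_{\theta_k,\gamma_k}(\theta^*)-v^*|\le o(\delta_k)+Ce_k .
\]
This contradicts (\ref{eq:contra}) once $C_1\ge C$, and so proves (\ref{eq:goal}). \qed

\end{document}
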